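\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=magenta,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{curve}}}

\title{Efficient Learning of Nonlinear Cox Models Under Unknown Truncation:\\ A Reduction to Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

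\begin{abstract}
Survival data are often selected on the outcome. Recent work showed that Cox regression can be learned efficiently from such data if the risk score is linear and both the baseline hazard and the selection rule are known. We remove all three requirements. For any class of bounded risk scores, including neural networks, we reduce learning under unknown outcome-dependent truncation, an unknown baseline, and covariate-dependent right censoring to polynomially many ordinary least-squares fits. Accuracy $O(\eps)$ takes $O((\log\cN+\log^4(1/\eps))/\eps^2)$ observations, where $\cN$ is a covering number of the class. Apart from the additive logarithmic term, this is the usual bound for regression on clean data. Under arbitrary truncation we recover the relative hazard up to an affine map, an ambiguity that cannot be avoided. Under truncation to unknown intervals with unknown retention probabilities we recover the hazard ratios themselves, and deep networks attain the minimax rate up to logarithms. In contrast, in accelerated failure time models, truncation to one known interval can make even linear regression as hard as worst-case lattice problems.
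\end{abstract}

\section{Introduction}

A predictive model inherits the biases of the process that assembled its training data. In medicine, that process often depends on the outcome being predicted. An autopsy series contains only people who died before the study closed, a prevalent cohort contains only people who lived until enrollment, and a merged registry combines several such rules. This is \emph{outcome-dependent truncation}. A censored patient still contributes covariates and a lower bound on the event time. A truncated patient leaves no record, and the rule that removed the patient may be undocumented.

The standard model for these data is the Cox model, in which the hazard is a baseline multiplied by a function of the covariates. The baseline is normally left unspecified, and the function is increasingly a neural network~\cite{Katzman}. An analyst with truncated data therefore faces three unknown functions: the risk, the baseline, and the selection rule. They can compensate for one another.

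\begin{example}[Selection can imitate risk]\label{ex:intro}
Two groups of transplant recipients have constant hazards $1$ and $2$. A registry includes a patient whose graft lasts for time $t$ with probability $e^{-t}$. The recorded graft survival times are then exponential with rates $2$ and $3$. A standard Cox model fits them perfectly and reports a hazard ratio of $1.5$, although the true ratio is $2$.
\end{example}

Statistical methods for truncated Cox regression use a known selection rule or observed truncation times, and their guarantees are asymptotic~\cite{Finkelstein,Tsai,Mandel,Rennert}. Zilberstein, Anagnostides, Kilic, and Sandholm~\cite{ZAKS} raised the computational question. They proved that stochastic gradient descent converges for a linear risk score when the baseline and the selection rule are known. They also showed that an unknown baseline can give the likelihood suboptimal local minima and flat regions. Their evidence for neural risk scores is empirical. In learning theory, Kouridakis et al.~\cite{Kouridakis} handle truncation to unknown intervals in linear regression with Gaussian noise, and ask about models beyond the linear one. Appendix~\ref{sec:related} discusses further work and the origins of our tools.

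\paragraph{Our contributions}
We show that a class of risk scores can be learned under unknown truncation whenever it can be fitted by least squares. The baseline, the selection rule, the censoring distribution, and the covariate distribution are all unknown, and none of them needs to be smooth.

Our main result (Theorem~\ref{thm:main}) applies to any bounded class $\cF$ that approximates the true log relative hazard to within $\eps$. If $\cN$ is the covering number of $\cF$ at scale $\eps^2$, the algorithm uses
\[
O\!\left(\frac{\log\cN+\log^4(1/\eps)}{\eps^2}\right)
\]
observations and accesses $\cF$ only through polynomially many unweighted least-squares fits. It estimates, with error $O(\eps)$, the conditional survival curves of the sampled population and a positive affine function of the true relative hazard. The latter determines the ranking of patients and all ratios of hazard differences. As in Example~\ref{ex:intro}, the affine map cannot be identified in general.

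The ambiguity in the hazard ratios disappears for the truncation model of~\cite{ZAKS}, in which the retention probability is constant on each of $K$ intervals. Without knowing the intervals, the probabilities, or the baseline, we estimate the hazard ratios with error $O(K^3\eps)$ (Theorem~\ref{thm:ratio}). For deep ReLU networks and fixed $K$, this matches the minimax rate for untruncated data up to logarithms (Corollary~\ref{cor:relu}).

We then show that no such reduction exists for accelerated failure time models, under a standard cryptographic assumption. With Gaussian covariates, a linear score, and a known bounded noise distribution, truncation to one known interval rules out every polynomial-time estimator, even though nearly linearly many observations still suffice (Theorem~\ref{thm:hard}).

\section{Preliminaries}

Covariates $x$ take values in an arbitrary space. Before selection, the event time $T^*$ has hazard $h_0(t)\lambda^*(x)$, where $\lambda^*=e^{r^*}$ and $h_0>0$. The cumulative baseline hazard $H_0(t)=\int_0^th_0$ is finite and tends to infinity. Given a censoring time $C$, an included individual contributes $(x,T,\delta)$, where $T=\min(T^*,C)$ and $\delta=\mathbf 1\{T^*\le C\}$.

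\begin{definition}[Outcome-dependent truncation]
Given $(x,T^*,C)$, an individual is included with probability $\rho(T^*)$, where $\rho:[0,\infty)\to[0,1]$ is measurable. The truncation is \emph{$K$-interval} if $\rho$ is constant on each of at most $K$ disjoint intervals and vanishes elsewhere.
\end{definition}

Let $\pi(x)$ be the probability of inclusion given $x$. All other probabilities refer to the sampled population. In particular, $F(t\mid x)=\pr(T^*\le t\mid x)$, and $\|\cdot\|$ and $\ip{\cdot,\cdot}$ are the $L^2$ norm and inner product under the sampled covariate distribution. For functions of time and covariates we write
\[
\cn{G}^2=\E\sup_{t\le\tau}G(t\mid x)^2,
\]
where $\tau$ is the horizon below.

\begin{assumption}[Conditionally independent censoring]\label{as:cens}
Before selection, $C$ and $T^*$ are independent given $x$.
\end{assumption}

Selection reweights only $T^*$, so this independence also holds in the sampled population.

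\begin{assumption}[Boundedness and follow-up]\label{as:bound}
There are known $B,\gamma,\tau>0$ such that $\pr(T\le\tau,\delta=1)\ge\gamma$ and, for almost every $x$,
\[
|r^*(x)|\le B,\qquad \pi(x)\ge\gamma,\qquad \pr(T>\tau\mid x)\ge\gamma .
\]
\end{assumption}

Both assumptions are in force throughout Section~\ref{sec:main}. Fix an accuracy $\eps\in(0,1/3]$ and put $\Lambda=\log(1/\eps)$. Let $\cF$ be a class of functions with values in $[-B,B]$ that contains some $f^\circ$ with $\|f^\circ-r^*\|\le\eps$. Let $\cN$ be a known bound on the size of an $\eps^2$-net of $\cF$ in the supremum norm. The net appears only in the analysis, and $\cF$ need not be convex.

\begin{definition}[Least-squares oracle]
Given finitely many pairs $(x_i,y_i)$, the oracle returns an $f\in\cF$ whose mean squared error on these pairs is within $\eps^2$ of the infimum over $\cF$.
\end{definition}

The symbol $c>0$ and the constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(B,\gamma)$ and are computable from them. The algorithm has an integer parameter $J$, which is eventually fixed as a large constant. Until then, we write $O_J(\cdot)$ when a constant may depend on it. Running time counts arithmetic operations, exponentials, logarithms, and evaluations of functions returned by the oracle.

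\section{Main results}\label{sec:main}

The counterexamples of~\cite{ZAKS} show that local search on the joint likelihood can fail, so we do not use the likelihood. We rely on two properties that survive truncation: the sampled hazard increases with the risk, and the sampled log-density is linear in $\lambda^*(x)$ up to normalization.

\paragraph{Proof overview}
The algorithm maintains an estimate $z$ of an affine function $z^*$ of $\lambda^*$ and halves its error in every stage. The analysis has three steps. First, $z^*(x)$ is a Lipschitz functional of the curve $F(\cdot\mid x)$, so it suffices to improve the curves (Lemmas~\ref{lem:contrast} and~\ref{lem:readout}). Second, we fit a small additive hazard model in $z$ and a candidate correction to $z$. The residuals of this fit correlate with the direction toward the true risk, by an amount that controls the squared error of the fitted curves (Lemmas~\ref{lem:sign} and~\ref{lem:round}). Third, least-squares fits to these residuals produce corrections for which the correlation is small on average (Lemma~\ref{lem:stage}). The corrections are only as large as the current error, so a stage needs a constant number of batches. This is why we lose nothing in the statistical rate.

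\subsection{The sampled hazard}

Define
\[
\nu(dt)=\rho(t)h_0(t)\,dt,\qquad Z(t,\lambda)=\int_t^\infty e^{-\lambda H_0}\,d\nu,\qquad a_t(r)=\frac{\exp(-e^rH_0(t))}{Z(t,e^r)} .
\]
The sampled event-time distribution and its cumulative hazard are
\begin{equation}\label{eq:law}
F(dt\mid x)=\frac{e^{-\lambda^*(x)H_0(t)}}{Z(0,\lambda^*(x))}\,\nu(dt),\qquad A(t\mid x)=\int_0^ta_s(r^*(x))\,\nu(ds).
\end{equation}
The sampled hazards need not be proportional, and they can be irregular in time. As functions of the risk, however, they are increasing and analytic.

\begin{lemma}\label{lem:hazard}
We have $\nu([0,\tau])\le H_0(\tau)\lesssim1$. Uniformly over $t\le\tau$ and $|r|\le B+1$,
\[
Z(t,e^r)\asymp1,\qquad a_t(r)\asymp1,\qquad a_t'(r)\asymp1,\qquad |a_t''(r)|\lesssim1 .
\]
Moreover, $\lambda\mapsto a_t(\log\lambda)$ extends to a holomorphic function of size $O(1)$ on the complex $c$-neighborhood of $I=[e^{-B-1},e^{B+1}]$.
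\end{lemma}

\subsection{From survival curves to risks}

Let $Q(t)=\pr(T\le t\mid T\le\tau,\delta=1)$. We use $Q$ as a clock, since it can be estimated directly. For a large constant $M_0$, let $\cR$ be the set of absolutely continuous $R:[0,1]\to\mathbb R$ with $R(0)=0$ whose derivative has values in $[1/M_0,M_0]$ and total variation at most $M_0$. Define
\[
\Gamma(R)=\int_0^{1/2}\log R'-\int_{1/2}^1\log R' ,
\]
so that $|\Gamma|\le\log M_0$ on $\cR$. This contrast cancels the normalizer in~\eqref{eq:law}. Although it involves a density, it is Lipschitz in the distribution function.

\begin{lemma}\label{lem:contrast}
For almost every $x$ there is $R_x\in\cR$ with $F(t\mid x)=R_x(Q(t))$ for $t\le\tau$, and
\[
z^*(x):=\Gamma(R_x)=\alpha^*\lambda^*(x)+\beta^* ,
\]
where $\alpha^*\asymp1$ and $|\beta^*|\lesssim1$ do not depend on $x$. If $R,\widetilde R\in\cR$ and $\chi$ has supremum norm and total variation $O(1)$, then
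\begin{equation}\label{eq:lip}
\Big|\int_0^1\chi\,(\log R'-\log\widetilde R')\Big|\lesssim\|R-\widetilde R\|_\infty .
\end{equation}
\end{lemma}

Suppose we have an estimate $\widehat F$ and an empirical distribution function $\widehat Q$ on $[0,\tau]$ with $\|\widehat Q-Q\|_\infty\le\xi$. Among the piecewise linear members of $\cR$ with $\lceil1/\xi\rceil$ equal pieces, let $\widehat R_x$ minimize, to within $\xi$, the largest discrepancy from $\widehat F(\widehat Q^{-1}(u)\mid x)$ over the knots $u>0$. This is a linear program. Put $\Delta(x)=\xi+\sup_{t\le\tau}|\widehat F(t\mid x)-F(t\mid x)|$.

\begin{lemma}\label{lem:readout}
We have $|\Gamma(\widehat R_x)-z^*(x)|\lesssim\Delta(x)$. Under $K$-interval truncation, one can compute from $\widehat R_x$ and $\widehat R_{x'}$, in time $\mathrm{poly}(K/\xi)$, a number $\widehat\eta(x,x')$ with
\[
\big|\log\widehat\eta(x,x')-(r^*(x)-r^*(x'))\big|\lesssim K^3\big(\Delta(x)+\Delta(x')\big).
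\]
\end{lemma}

For the second claim, we use a time window on which $\rho$ is constant. There the two curves are linked by a two-parameter formula, and one parameter is the hazard ratio. Taking a median over $2K$ windows removes the need to locate the intervals.

\subsection{Residuals point toward the true risk}\label{sec:round}

Let $J$ be sufficiently large and put $\zeta=J^{-2}$. A stage begins with a function $z$ and a number $\sigma$ such that
\begin{equation}\label{eq:invariant}
\|z-z^*\|\le\sigma,\qquad |z|\le\log M_0,\qquad J^3\eps\le\sigma\le\log M_0 .
\end{equation}
Let $\psi_{\alpha,\beta}(y)$ be the logarithm of the point of $I$ nearest to $(y-\beta)/\alpha$. Take a grid of mesh $\sigma$ and size $O(\sigma^{-2})$ in the rectangle that contains $(\alpha^*,\beta^*)$ by Lemma~\ref{lem:contrast}. The set of corrections is
\[
\cD=\{0\}\cup\{f-\psi_{\alpha,\beta}(z):f\in\cF,\ (\alpha,\beta)\text{ in the grid}\}.
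\]
For a finitely supported distribution $\mu$ on $\cD$, write $g_\mu=\E_{g\sim\mu}g$ and $V(\mu)=\E_{g\sim\mu}\|g\|^2$.

For the analysis only, let $\psi$ correspond to the grid point nearest to $(\alpha^*,\beta^*)$. Set $r_0=\psi(z)$, $g^*=r^*-r_0$, and $g^\circ=f^\circ-r_0\in\cD$. Since $r^*=\psi_{\alpha^*,\beta^*}(z^*)$ and $\psi_{\alpha,\beta}(y)$ is Lipschitz in all three arguments,
\[
\|g^*\|\lesssim\sigma\qquad\text{and}\qquad\|g^\circ-g^*\|\le\eps .
\]

\paragraph{Features}
Fix a candidate correction $\bar g=g_{\bar\mu}$. Cut $[-2B-1,2B+1]$ at the points $\pm\zeta\sigma(1+\zeta)^i$, $i\ge0$, to obtain $L=O_J(\Lambda)$ levels for $\bar g$. Cut $[-\log M_0,\log M_0]$ into bins for $z$ of equal width $w\asymp\zeta^4/L$. A \emph{cell} is a pair of a level and a bin, so there are $m\asymp L^2/\zeta^4$ cells. The feature vector $\phi(x)$ has one block per cell. Only the block of the cell containing $(\bar g(x),z(x))$ is nonzero, and its entries are
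\[
\big((z(x)-z_0)/\varrho\big)^i,\qquad 0\le i\le\lceil\log_2(1/(\zeta\eps))\rceil .
\]
Here $z_0$ is the midpoint of the bin and $\varrho\asymp1$ is a sufficiently small constant. The dimension of $\phi$ is $D=O_J(\Lambda^3)$. For large $J$ we have $w\le\varrho$, and hence $\|\phi(x)\|_2^2\le2$. Put $\kappa=\zeta^2\sigma^2/m$.

\paragraph{Residuals}
Draw a fresh batch of $b$ observations. Write $\phi_i=\phi(x_i)$, $Y_i(t)=\mathbf 1\{T_i\ge t\}$, and $N_i(t)=\delta_i\mathbf 1\{T_i\le t\}$. We fit Aalen's additive hazard model~\cite{Aalen} with a ridge penalty:
\begin{equation}\label{eq:aalen}
G_t=\kappa\,\mathrm{Id}+\frac1b\sum_iY_i(t)\phi_i\phi_i^\top,\qquad
\widehat A(t\mid x)=\phi(x)^\top\frac1b\sum_i\int_0^tG_s^{-1}\phi_i\,dN_i(s).
\end{equation}
Its residuals define a linear functional on functions of the covariates,
\[
\ell(g)=\frac1b\sum_ig(x_i)\,\mathrm{res}_i,\qquad \mathrm{res}_i=N_i(\tau)-\widehat A(T_i\wedge\tau\mid x_i).
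\]
Let $\ip{\cdot,\cdot}_{\mathrm{emp}}$ be the empirical inner product of the batch, and let $\ip{g,g'}_t=b^{-1}\sum_iY_i(t)g(x_i)g'(x_i)$. The noiseless version of the fit at time $t$ is
\[
\theta_t=\arg\min_\theta\ \|a_t(r^*)-\phi^\top\theta\|_t^2+\kappa\|\theta\|_2^2,\qquad e_t=a_t(r^*)-\phi^\top\theta_t .
\]
The next inequality is deterministic and holds for every risk set. For this reason the censoring distribution never has to be estimated.

\begin{lemma}\label{lem:sign}
If $\|g^*\|_{\mathrm{emp}}^2\le2\|g^*\|^2+\sigma^2$, then for every $t\le\tau$ we have $\|e_t\|_t^2+\kappa\|\theta_t\|_2^2\lesssim\sigma^2$ and
\[
\ip{e_t,g^*-\bar g}_t\ge c\|e_t\|_t^2-O\big(\zeta\sigma(\sigma+\|\bar g\|_{\mathrm{emp}})\big).
\]
\end{lemma}

\begin{lemma}[One batch]\label{lem:round}
For a suitable $b=O_J((\log\cN+\Lambda^4)/\sigma^2)$, the following hold with probability at least $1-\zeta/\Lambda$, simultaneously for all $g,g'\in\cD$ and all $\mu,\mu'$:
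\begin{align}
|\ip{g,g'}_{\mathrm{emp}}-\ip{g,g'}|&\le\zeta^2(\|g\|^2+\|g'\|^2+\sigma^2),\label{eq:norms}\\
|\ell(g_\mu-g_{\mu'})|&\lesssim\sigma\|g_\mu-g_{\mu'}\|+\zeta(V(\mu)+V(\mu')+\sigma^2),\label{eq:small}\\
\ell(g^\circ-\bar g)&\ge c\,\cn{\widehat A-A}^2-O\big(\zeta(V(\bar\mu)+\sigma^2)\big).\label{eq:points}
\end{align}
\end{lemma}

\subsection{The reduction to least squares}

By~\eqref{eq:points}, any sequence of corrections with small regret against $g^\circ$ yields accurate curves. We generate such a sequence by following the regularized leader. Let $\|\cdot\|_{[j]}$ be the empirical norm over the first $j$ batches of the stage, and define
\begin{equation}\label{eq:ftrl}
\widehat\Phi_j(\mu)=\|g_\mu\|_{[j]}^2+\E_{g\sim\mu}\|g\|_{[j]}^2-J^{-1/2}\sum_{i\le j}\ell_i(g_\mu).
\end{equation}
The first term stabilizes the iterates. The second keeps the components of the mixture small, so that we do not pay for the complexity of the convex hull of $\cF$. It also turns each Frank--Wolfe step on~\eqref{eq:ftrl} into a least-squares problem.

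\begin{algorithm}[h]
\caption{Learning a Cox model under unknown truncation}\label{alg}
\begin{algorithmic}[1]
\State $z\gets0$, $\widehat F\gets0$, $\sigma\gets\log M_0$
\While{$\sigma\ge J^3\eps$}
\State Define $\cD$ from $(z,\sigma)$, and let $\mu_1$ be the point mass at $0$
\For{$j=1,\dots,J$}
\State On a fresh batch, compute $\widehat A_j$ and $\ell_j$ from~\eqref{eq:aalen} with $\bar g=g_{\mu_j}$
\State Let $\mu_{j+1}$ minimize $\widehat\Phi_j$ to within $\zeta\sigma^2$
\EndFor
\State $\widehat F\gets1-\exp\big(-\max\{0,J^{-1}\sum_j\widehat A_j\}\big)$
\State Estimate $Q$ from the last batch, and define $\widehat R_x$ with $\xi=\sigma/J$
\State $z\gets(x\mapsto\Gamma(\widehat R_x))$, $\sigma\gets\sigma/2$
\EndWhile
\State \Return $\widehat F$ and $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One stage]\label{lem:stage}
Under~\eqref{eq:invariant}, a stage makes $O_J(\sigma^{-4})$ oracle calls. With probability at least $1-1/(J\Lambda)$, it produces $\widehat F$ with $\cn{\widehat F-F}\lesssim J^{-1/4}\sigma$.
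\end{lemma}

\begin{theorem}[Arbitrary unknown truncation]\label{thm:main}
Suppose Assumptions~\ref{as:cens} and~\ref{as:bound} hold and some $f^\circ\in\cF$ satisfies $\|f^\circ-r^*\|\le\eps$. For a suitable constant $J$, Algorithm~\ref{alg} uses
\[
n=O\!\left(\frac{\log\cN+\log^4(1/\eps)}{\eps^2}\right)
\]
observations, $O(\eps^{-4})$ least-squares calls, and $\mathrm{poly}(n)$ further time. Its outputs can be evaluated in $\mathrm{poly}(n)$ time, and with probability at least $0.99$,
\[
\cn{\widehat F-F}\lesssim\eps\qquad\text{and}\qquad\|z-(\alpha^*\lambda^*+\beta^*)\|\lesssim\eps,
\]
where $\alpha^*\asymp1$ and $|\beta^*|\lesssim1$.
\end{theorem}

\begin{theorem}[Hazard ratios under unknown interval truncation]\label{thm:ratio}
Suppose in addition that the truncation is $K$-interval, where only $K$ is known. With no further observations or oracle calls, we obtain a function $\widehat\eta$ that can be evaluated in time $\mathrm{poly}(n,K)$. With probability at least $0.99$ it satisfies, for independent test points $x$ and $x'$,
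\[
\E_{x,x'}\big[\log\widehat\eta(x,x')-(r^*(x)-r^*(x'))\big]^2\lesssim K^6\eps^2 .
\]
\end{theorem}

For linear, spline, or additive spline models with bounded coefficients, least squares is a convex program, so the whole algorithm runs in polynomial time. For neural networks the oracle is an assumption: the theorems say that the ability to train the network on squared loss is enough.

To obtain explicit rates, let $r^*$ belong to one of the compositional H\"older classes on $[0,1]^d$ of Schmidt-Hieber~\cite{SH}, and let $\varphi_n$ be the minimax squared error of regression over that class. For example, $\varphi_n=n^{-2s/(2s+d)}$ for $s$-H\"older functions. In general $n\varphi_n$ is a positive power of $n$. By Lemma~5 and the proof of Theorem~1 in~\cite{SH}, a class of sparse ReLU networks of depth $O(\log n)$ approximates $r^*$ uniformly to within $O(\sqrt{\varphi_n})$ and has log covering number $O(n\varphi_n\log^3n)$ at scale $1/n$. Clipping these networks to $[-B,B]$ and taking $\eps^2$ to be a large multiple of $\varphi_n\log^3n$ gives the following.

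\begin{corollary}[Deep Cox models]\label{cor:relu}
Under unknown $K$-interval truncation and an unknown baseline, $n$ observations and polynomially many least-squares fits of ReLU networks estimate the log hazard ratios with mean squared error $O(K^6\varphi_n\log^3n)$, with probability at least $0.99$. The constant also depends on the smoothness class.
\end{corollary}

The rate $\varphi_n$ is a minimax lower bound in the Cox model even without truncation~\cite{Zhong}.

\section{Impossibility results}

We first check that the affine map in Theorem~\ref{thm:main} cannot be removed.

\begin{example}[Non-identifiability under arbitrary truncation]
Multiplying $\lambda^*$ by a constant and dividing $H_0$ by the same constant changes nothing. For $0<\beta<\inf\lambda^*$, replace $\lambda^*$ by $\lambda^*-\beta$ and $\rho$ by $\rho e^{-\beta H_0}$. The measure $e^{-\lambda^*(x)H_0}\nu$ in~\eqref{eq:law} is again unchanged. Reweighting the unselected covariate distribution by $\lambda^*/(\lambda^*-\beta)$ makes the sampled covariates agree as well. The two models thus generate identical data, although their hazard ratios differ whenever $\lambda^*$ is not constant.
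\end{example}

Our second result concerns computation. An accelerated failure time model specifies $\log T^*=r^*(x)+\mathsf{noise}$. Its hazard need not be monotone in the score, and we show that truncation can then make an easy problem intractable.

\begin{theorem}[Hardness for accelerated failure time models]\label{thm:hard}
For every large $d$ there is an explicit noise density on $(-1,2)$, bounded above and below by positive absolute constants, with the following properties. Let $x\sim N(0,\mathrm{Id}_d)$ and $\log T^*=\vartheta^\top x+\mathsf{noise}$, with independent noise, $\|\vartheta\|_2=1/\log d$, and no censoring. Consider the task of estimating every such $\vartheta$ to within $\|\vartheta\|_2/2$ with probability $2/3$.
\begin{enumerate}
\item Without truncation, it is solvable in polynomial time from $O(d\log^2d)$ observations.
\item If exactly the individuals with $0<\log T^*<1$ are retained, a fraction $1/3-o(1)$ remains, and $O(d\log d)$ observations suffice.
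\item Under this truncation, a polynomial-time algorithm for the task, even one that knows the noise density and the interval, yields a polynomial-time quantum algorithm that approximates the worst-case lattice problems $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ within polynomial factors.
\end{enumerate}
\end{theorem}

\section{Conclusions}

We reduced the learning of proportional hazards models under unknown truncation, an unknown baseline, and right censoring to least squares. The reduction works for any bounded class of risk scores and preserves its regression rate up to an additive polylogarithmic term. It recovers hazard ratios under interval truncation, and the relative hazard up to an affine map in general. For accelerated failure time models, an analogous reduction would solve hard lattice problems.

Our constants deteriorate rapidly with $B$, and we have not tried to optimize them or the power of $K$. We also do not estimate absolute survival probabilities before selection, which need not be identifiable when the baseline is unknown~\cite{ZAKS}.

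\appendix
\section{Additional related work}\label{sec:related}

Efficient truncated regression was first obtained for a known truncation set and Gaussian noise~\cite{DGTZ}. Later algorithms allow unknown sets in parametric families~\cite{LMZ,Kouridakis,Liu}. In our setting the outcome distribution before selection is itself unknown, and outcomes are censored. Rates and inference for deep Cox models have been developed for untruncated data, with estimators based on the partial likelihood~\cite{Zhong,Ghosal}.

The invariance of odds ratios under selection on the outcome is classical; see, for example,~\cite{Liang}. It underlies our contrast $\Gamma$. Zhang et al.~\cite{Zhang} study identifiability of additive noise models under unknown selection on the outcome. The ordering of truncated exponential distributions by their rate is also central to~\cite{ZAKS}.

Alternating between fitting a monotone link and moving along the residuals is the idea of the Isotron~\cite{Kalai,Kakade}. The use of the inverse link as a test function in Lemma~\ref{lem:sign} comes from that analysis; see also~\cite{Gopalan}. The regularizer in~\eqref{eq:ftrl} and its greedy minimization follow $Q$-aggregation~\cite{Dai}. Using martingale residuals to find a covariate effect goes back to~\cite{Therneau}. What we add is a version of the Isotron inequality that holds on every risk set with polylogarithmically many features, together with a Lipschitz map from curves to risks that lets us repeat the argument at successively smaller scales. Our hardness proof starts from continuous LWE~\cite{CLWE}, which was applied to periodic activations in~\cite{Song}.

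\section{Omitted proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hazard}]
Take any $x$ satisfying Assumption~\ref{as:bound} and put $\lambda_1=\lambda^*(x)$. Then
\[
\gamma^2\le\pi(x)\,\pr(T^*>\tau\mid x)=\lambda_1Z(\tau,\lambda_1)\le e^{-\lambda_1H_0(\tau)},
\]
so $H_0(\tau)\lesssim1$. Let $v_1=e^B\log(2/\gamma^2)$. Times with $H_0>v_1$ contribute at most $\gamma^2/2$ to $\lambda_1Z(\tau,\lambda_1)$. Hence $\nu\{s>\tau:H_0(s)\le v_1\}\ge\gamma^2e^{-B}/2$, which gives $Z(t,\lambda)\gtrsim1$ for $t\le\tau$ and $\lambda\in I$.

On $\operatorname{Re}\lambda>0$, the function $Z(t,\cdot)$ is holomorphic with $|Z|\le(\operatorname{Re}\lambda)^{-1}$ and $|\partial_\lambda Z|\le(\operatorname{Re}\lambda)^{-2}$. Thus $|Z|\asymp1$ on a $c$-neighborhood of $I$. This proves the holomorphic extension and $a_t\asymp1$. Cauchy's estimates bound $a_t'$ and $a_t''$ from above. Finally, with $\lambda=e^r$,
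\[
\frac{a_t'(r)}{a_t(r)}=\lambda\int_t^\infty\big(H_0(s)-H_0(t)\big)\frac{e^{-\lambda H_0(s)}}{Z(t,\lambda)}\,\nu(ds).
\]
Because $\rho\le1$, the integral is the mean of a nonnegative variable whose Lebesgue density is at most $1/Z(t,\lambda)$. It is therefore at least $Z(t,\lambda)/2\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contrast}]
On $[0,\tau]$, the density of $Q$ with respect to $\nu$ is
\[
p(t)=\frac{1}{\pr(T\le\tau,\delta=1)}\,\E\!\left[\pr(C\ge t\mid x)\,\frac{e^{-\lambda^*(x)H_0(t)}}{Z(0,\lambda^*(x))}\right].
\]
It is nonincreasing, and $p\asymp1$ by Assumption~\ref{as:bound} and Lemma~\ref{lem:hazard}. Let $t_u=\inf\{t:Q(t)\ge u\}$, and define $R_x$ by $R_x(0)=0$ and
\[
R_x'(u)=\frac{e^{-\lambda^*(x)H_0(t_u)}}{Z(0,\lambda^*(x))\,p(t_u)} .
\]
A change of variables gives $F(t\mid x)=R_x(Q(t))$. The derivative is a ratio of monotone functions of size $\asymp1$, so $R_x\in\cR$ when $M_0$ is large. Taking logarithms gives $\Gamma(R_x)=\alpha^*\lambda^*(x)+\beta^*$ with
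\[
\alpha^*=\int_0^{1/2}\big[H_0(t_{u+1/2})-H_0(t_u)\big]du,\qquad \beta^*=\int_0^{1/2}\log\frac{p(t_{u+1/2})}{p(t_u)}\,du .
\]
Both are $O(1)$. The first integrand is at least $\nu((t_u,t_{u+1/2}])\ge1/(2\sup p)$, so $\alpha^*\gtrsim1$.

For~\eqref{eq:lip}, write $\log R'-\log\widetilde R'=(R'-\widetilde R')v$, where $v=\int_0^1(sR'+(1-s)\widetilde R')^{-1}ds$. The function $\chi v$ has supremum norm and total variation $O(1)$. Integrating $\int\chi v\,d(R-\widetilde R)$ by parts proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
Since $Q$ is continuous, $|Q(\widehat Q^{-1}(u))-u|\le\xi$. Hence $\widehat F(\widehat Q^{-1}(u)\mid x)=R_x(u)+O(\Delta(x))$. The linear interpolant of $R_x$ at the knots belongs to $\cR$, because averaging a derivative enlarges neither its range nor its variation. By near-optimality, $\widehat R_x$ is within $O(\Delta(x))$ of $R_x$ at the knots. Both functions are Lipschitz, so
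\begin{equation}\label{eq:Rerr}
\|\widehat R_x-R_x\|_\infty\lesssim\Delta(x).
\end{equation}
The first claim now follows from~\eqref{eq:lip}.

For the second claim, cut $[0,1]$ into $2K$ equal windows. The images under $Q$ of the retained intervals tile $[0,1]$ with at most $K-1$ interior endpoints. Call a window \emph{clean} if its interior contains none of these endpoints. More than half of the windows are clean. We construct one estimate per window and take their median, so it suffices to prove the bound on a clean window $[u_0,u_1]$.

Define the normalized curve $P_x(u)=(R_x(u)-R_x(u_0))/(R_x(u_1)-R_x(u_0))$. Let $v(u)$ be the increase of $H_0$ from time $\lim_{u'\downarrow u_0}t_{u'}$ to time $t_u$. Since $\rho$ is constant over this period,
\[
P_x(u)=\frac{1-e^{-\lambda^*(x)v(u)}}{1-e^{-\lambda^*(x)v(u_1)}} .
\]
Set $\eta=\lambda^*(x)/\lambda^*(x')$ and $s=1-e^{-\lambda^*(x')v(u_1)}$. Eliminating $v(u)$ gives
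\[
P_x=\Psi_{\eta,s}\circ P_{x'},\qquad \Psi_{\eta,s}(y)=\frac{1-(1-sy)^\eta}{1-(1-s)^\eta}.
\]
Since $p\lesssim1$ and $\rho\le1$, we have $1/K\lesssim v(u_1)\lesssim1$. Thus $(\eta,s)$ lies in the rectangle $[e^{-2B},e^{2B}]\times[c/K,1-c]$. On this rectangle $\Psi'_{\eta,s}$ is monotone and of size $\asymp1$, so we may choose $M_0$, independently of $K$, such that $\Psi_{\eta,s}\in\cR$.

Define $\widehat P_x$ from $\widehat R_x$ in the same way. Its denominator is at least $1/(2KM_0)$, so~\eqref{eq:Rerr} gives $\|\widehat P_x-P_x\|_\infty\lesssim K\Delta(x)$. Let $(\widehat\eta,\widehat s)$ minimize $\|\widehat P_x-\Psi_{\widehat\eta,\widehat s}\circ\widehat P_{x'}\|_\infty$ over the rectangle to within $\xi$. All Lipschitz constants involved are $\mathrm{poly}(K)$, so a grid search does this. The true pair has objective $O(K(\Delta(x)+\Delta(x')))$, and $\widehat P_{x'}$ maps onto $[0,1]$. Therefore
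\[
\|\Psi_{\eta,s}-\Psi_{\widehat\eta,\widehat s}\|_\infty\lesssim K(\Delta(x)+\Delta(x')).
\]
Let $E=\log\Psi'_{\eta,s}-\log\Psi'_{\widehat\eta,\widehat s}$. Direct differentiation shows that
\[
(1-sy)(1-\widehat sy)E'(y)=\text{constant}+s\widehat s(\eta-\widehat\eta)\,y .
\]
The polynomial $y(1-y)(y-\frac12)$ has integral $0$ on $[0,1]$, and its integral against $y$ is $1/120$. With $\chi(y)=(1-sy)(1-\widehat sy)\,y(1-y)(y-\frac12)$, integration by parts gives
\[
\frac{s\widehat s(\eta-\widehat\eta)}{120}=\int_0^1\chi E'=-\int_0^1\chi'E .
\]
Apply~\eqref{eq:lip} with weight $\chi'$ and use $s\widehat s\gtrsim K^{-2}$. This bounds $|\eta-\widehat\eta|$, and hence $|\log\eta-\log\widehat\eta|$, by $O(K^3(\Delta(x)+\Delta(x')))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Fix $t$, and write $a,e,\theta$ for $a_t,e_t,\theta_t$.

\emph{Approximation.} We claim that there is a vector $\theta^\circ$, each of whose blocks has norm $O(1)$, such that pointwise
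\begin{equation}\label{eq:taylor}
|\phi^\top\theta^\circ-a(r_0)|\lesssim\zeta(\sigma+|g^*|).
\end{equation}
Consider a bin on which $(y-\beta)/\alpha$ stays in $I$. By Lemma~\ref{lem:hazard} and the choice of $\varrho$, the function $a(\psi(y))$ agrees there with a bounded holomorphic function on the disc of radius $2\varrho$ about $z_0$. Its $i$th Taylor coefficient in $(y-z_0)/\varrho$ is $O(2^{-i})$, and truncating the series costs $O(\zeta\eps)$. On any other bin, $\psi$ reaches $\pm(B+1)$. Since $\psi$ is Lipschitz and $w$ is small, $|g^*|\ge1/2$ whenever $z$ lies in that bin. The constant $a(\psi(z_0))$ then has error $O(w)\lesssim\zeta|g^*|$. This proves~\eqref{eq:taylor}.

We have $|a(r^*)-a(r_0)|\lesssim|g^*|$ and $\kappa\|\theta^\circ\|_2^2\lesssim\kappa m=\zeta^2\sigma^2$. Comparing the ridge objective at $\theta$ and $\theta^\circ$ gives $\|e\|_t^2+\kappa\|\theta\|_2^2\lesssim\sigma^2$. The normal equations read
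\begin{equation}\label{eq:normal}
\ip{e,\phi^\top v}_t=\kappa\,\theta^\top v\qquad\text{for every }v .
\end{equation}

\emph{The term with $g^*$.} Extend $a$ beyond $[-B-1,B+1]$ along its tangent lines at the endpoints. It becomes a bijection of $\mathbb R$, and $(a^{-1})'$ is Lipschitz and of size $\asymp1$. Put $\widehat a=\phi^\top\theta$ and $\widehat r=a^{-1}(\widehat a)$. Since $e=a(r^*)-a(\widehat r)$,
\begin{equation}\label{eq:mono}
\ip{e,r^*-\widehat r}_t\ge c\|e\|_t^2 .
\end{equation}
It remains to control $\widehat r-r_0$. We can write
\[
\widehat r-r_0=\omega\cdot(\widehat a-a(r_0)),\qquad \omega=\int_0^1(a^{-1})'\big(s\widehat a+(1-s)a(r_0)\big)\,ds\asymp1 .
\]
Within one cell, $a(r_0)$ varies by $O(w)$, and $\widehat a$ varies by
\[
O(w\|\theta\|_2)\lesssim w\sigma/\sqrt\kappa=w\sqrt m/\zeta\lesssim\zeta .
\]
Hence $\omega=\omega_k+O(\zeta)$ on cell $k$, for a constant $\omega_k\asymp1$. Let $v$ have blocks $v_k=\omega_k(\theta_k-\theta_k^\circ)$. On cell $k$,
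\[
\widehat r-r_0-\phi^\top v=(\omega-\omega_k)(\widehat a-a(r_0))+\omega_k(\phi^\top\theta^\circ-a(r_0)).
\]
We have $\|\widehat a-a(r_0)\|_t\lesssim\|e\|_t+\|g^*\|_{\mathrm{emp}}\lesssim\sigma$. Together with~\eqref{eq:taylor}, this gives $\|\widehat r-r_0-\phi^\top v\|_t\lesssim\zeta\sigma$. By~\eqref{eq:normal},
\[
\ip{e,\phi^\top v}_t=\kappa\sum_k\omega_k\theta_k^\top(\theta_k-\theta_k^\circ)\ge-\frac\kappa4\sum_k\omega_k\|\theta_k^\circ\|_2^2\ge-O(\zeta^2\sigma^2).
\]
Thus $\ip{e,\widehat r-r_0}_t\ge-O(\zeta\sigma^2)$. Adding~\eqref{eq:mono} yields $\ip{e,g^*}_t\ge c\|e\|_t^2-O(\zeta\sigma^2)$.

\emph{The term with $\bar g$.} Round $\bar g$ to the point nearest zero in the closure of its level. The result has the form $\phi^\top v'$ with $\|v'\|_2\lesssim\sqrt m$, and it differs from $\bar g$ by at most $\zeta(\sigma+|\bar g|)$. By~\eqref{eq:normal} and Cauchy--Schwarz,
\[
|\ip{e,\bar g}_t|\lesssim\kappa\|\theta\|_2\sqrt m+\zeta\|e\|_t(\sigma+\|\bar g\|_{\mathrm{emp}})\lesssim\zeta\sigma(\sigma+\|\bar g\|_{\mathrm{emp}}).\qedhere
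\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on all earlier batches, so that $\cD$ and $\phi$ are fixed. Given the covariates, the processes $M_i(t)=N_i(t)-A(T_i\wedge t\mid x_i)$ are orthogonal martingales with predictable variation $A(T_i\wedge t\mid x_i)$~\cite{FH}. They are $O(1)$ on $[0,\tau]$. Define
\[
U(t)=\frac1b\sum_i\int_0^tG_s^{-1}\phi_i\,dM_i(s),\qquad W(x)=\sup_{t\le\tau}|\phi(x)^\top U(t)| .
\]
Substituting $dN_i=dM_i+Y_ia_s(r^*(x_i))\,d\nu$ in~\eqref{eq:aalen} gives the exact identities
\begin{align}
\widehat A(t\mid x)-A(t\mid x)&=\phi(x)^\top U(t)-\int_0^te_s(x)\,\nu(ds),\label{eq:Adec}\\
\ell(g)&=\int_0^\tau\ip{g,e_t}_t\,\nu(dt)+\frac1b\sum_ig(x_i)\big[M_i(\tau)-\phi_i^\top U(T_i\wedge\tau)\big].\label{eq:ldec}
\end{align}
We establish three events. Each fails with probability at most $\zeta/(3\Lambda)$ once the constant in $b$ is large enough.

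\emph{Step 1: concentration over $\cD$.} The set $\cD\cup\{g^*\}$ is uniformly bounded and has an $\eps^2$-net of logarithmic size $O(\log\cN+\Lambda)$. The variables $g(x)g'(x)$ and $g(x)M(\tau)$ are $O(1)$ and have variance $O(\|g\|^2)$, and the second is centered. Bernstein's inequality and a union bound over the net give deviations $O(\|g\|\sqrt{u/b}+u/b)$ with $u=O_J(\log\cN+\Lambda)$. Moving to the net costs $O(\eps^2)$, and $\eps^2\le\zeta^2\sigma^2/J^2$. Consequently~\eqref{eq:norms} holds on $\cD\cup\{g^*\}$, and
\begin{equation}\label{eq:mart}
\Big|\frac1b\sum_ig(x_i)M_i(\tau)\Big|\le\zeta(\|g\|^2+\sigma^2)\qquad\text{for all }g\in\cD .
\end{equation}
In particular, the hypothesis of Lemma~\ref{lem:sign} holds and $\|g^\circ-g^*\|_{\mathrm{emp}}\lesssim\zeta\sigma$.

\emph{Step 2: the noise in the curves.} Let $x$ be either a fresh covariate or $x_1$. Since $G_s\succeq G_\tau$, the predictable variation of $\phi(x)^\top U$ at $\tau$ is $O(\phi(x)^\top G_\tau^{-1}\phi(x)/b)$. Put $G'=G_\tau-b^{-1}Y_1(\tau)\phi_1\phi_1^\top$. This matrix is independent of the first observation. Since $b\kappa\ge2$, it satisfies $G'\preceq G_\tau\preceq2G'$. Using $\E[Y_1(\tau)\mid x_1]\ge\gamma$, in both cases we get
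\[
\E\,\phi(x)^\top G_\tau^{-1}\phi(x)\le\E\,\phi_1^\top G'^{-1}\phi_1\le\frac2\gamma\,\E\,Y_1(\tau)\phi_1^\top G_\tau^{-1}\phi_1\le\frac{2D}\gamma .
\]
The last step uses exchangeability and $\operatorname{tr}(G_\tau^{-1}(G_\tau-\kappa\,\mathrm{Id}))\le D$. Doob's inequality now gives $\E[\|W\|^2+\|W\|_{\mathrm{emp}}^2]\lesssim D/b$. Since $D=O_J(\Lambda^3)$, Markov's inequality gives, with the required probability,
\begin{equation}\label{eq:W}
\|W\|+\|W\|_{\mathrm{emp}}\le\zeta\sigma .
\end{equation}

\emph{Step 3: from the risk set to the population.} We use the matrix Chernoff bound~\cite{Tropp}: the average of $b$ independent positive semidefinite $D'\times D'$ matrices with mean $\mathrm{Id}$ and norm at most $L'$ has an eigenvalue below $1/2$ with probability at most $D'e^{-b/(8L')}$.

Fix $t$. Let $y(x)=(a_t(r^*(x)),\phi(x))$, which has norm $O(1)$. Let $\Sigma=\E[Y(t)yy^\top]$, let $\widehat\Sigma$ be its empirical version, and put $\kappa'=\zeta^2\kappa$. Apply the bound to the matrices $Y_i(t)y(x_i)y(x_i)^\top+\kappa'\mathrm{Id}$, whitened by their mean. Except with probability $(D+1)e^{-cb\kappa'}$,
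\[
\Sigma\preceq2(\widehat\Sigma+\kappa'\mathrm{Id}).
\]
Now $e_t=y^\top v$ with $v=(1,-\theta_t)$, and $\kappa\|v\|_2^2\lesssim\sigma^2$ by Lemma~\ref{lem:sign}. When the matrix inequality holds,
\[
\gamma\|e_t\|^2\le v^\top\Sigma v\le2\|e_t\|_t^2+O(\zeta^2\sigma^2).
\]
When it fails, we still have $\|e_t\|^2\lesssim\sigma^2/\kappa$. The product $b\kappa'$ is at least a large multiple of $\Lambda^2$, whereas $\log(D\Lambda/\kappa')=O_J(\Lambda)$. By Fubini's theorem and Markov's inequality, with the required probability the times at which it fails have $\nu$-measure at most $\kappa'$. Combining this with~\eqref{eq:Adec} and~\eqref{eq:W},
\begin{equation}\label{eq:curve}
\cn{\widehat A-A}^2\lesssim\|W\|^2+\int_0^\tau\|e_t\|^2\,d\nu\lesssim\int_0^\tau\|e_t\|_t^2\,d\nu+\zeta^2\sigma^2 .
\end{equation}

\emph{Conclusion.} Let $g=g_\mu-g_{\mu'}$ and $S=V(\mu)+V(\mu')+\sigma^2$. Averaging~\eqref{eq:norms} over $\mu$ and $\mu'$ gives $\|g\|_{\mathrm{emp}}^2\le\|g\|^2+4\zeta^2S\lesssim S$. By~\eqref{eq:ldec}, \eqref{eq:mart}, and~\eqref{eq:W},
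\[
\ell(g)=\int_0^\tau\ip{g,e_t}_t\,d\nu+O(\zeta S).
\]
Since $\|e_t\|_t\lesssim\sigma$, Cauchy--Schwarz gives~\eqref{eq:small}. For~\eqref{eq:points}, take $g=g^\circ-\bar g$. Replacing $g^\circ$ by $g^*$ in the integral costs $O(\zeta\sigma^2)$. Then apply Lemma~\ref{lem:sign} and~\eqref{eq:curve}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
\emph{Computation.} The function $\widehat\Phi_j$ is convex. Its linearization at $\mu$, evaluated at a point mass $g$, equals $\|g-y\|_{[j]}^2$ up to a constant, where
\[
y_i=\frac{j}{2\sqrt J}\,\mathrm{res}_i-g_\mu(x_i).
\]
To minimize this over $\cD$ to within $\eps^2$, call the oracle with labels $y_i+\psi_{\alpha,\beta}(z(x_i))$ for each grid point, and compare the results with $g=0$. The elements of $\cD$ are $O(1)$. Hence moving a fraction $s$ of the mass to the chosen $g$ changes the optimality gap from $\mathrm{gap}$ to at most $(1-s)\,\mathrm{gap}+s\eps^2+O(s^2)$. With $s=2/(k+2)$ in step $k=0,1,\dots$, the gap after $k$ steps is at most $\eps^2+O(1/k)$. Thus $O_J(\sigma^{-2})$ steps suffice, each with $O(\sigma^{-2})$ calls.

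\emph{Accuracy.} The conclusions of Lemma~\ref{lem:round} hold for all $J$ batches with probability at least $1-1/(J\Lambda)$. Assume they do. Define $\Phi_j$ as in~\eqref{eq:ftrl}, with the population norm in place of the empirical one. By~\eqref{eq:norms},
\[
|\widehat\Phi_j(\mu)-\Phi_j(\mu)|\lesssim\zeta^2(V(\mu)+\sigma^2).
\]
Comparison with the point mass at $0$ shows that $\widehat\Phi_j(\mu_{j+1})\le\zeta\sigma^2$. Writing $V=V(\mu_{j+1})$ and using~\eqref{eq:small}, we obtain
\[
V\lesssim\sqrt J\,\big(\sigma\sqrt V+\zeta(V+\sigma^2)\big),\qquad\text{so}\qquad V\lesssim J\sigma^2 .
\]
Every distribution used below has $V\lesssim J\sigma^2$. Since $\zeta=J^{-2}$, among such distributions $\mu_{j+1}$ minimizes $\Phi_j$ to within $O(\sigma^2/J)$, and the last term of~\eqref{eq:small} is $O(\sigma^2/J)$. Also, $\mu_1$ minimizes $\Phi_0$ exactly, with value $0$.

Let $d_j=g_{\mu_{j+1}}-g_{\mu_j}$. At the midpoint of $\mu_j$ and $\mu_{j+1}$, the function $\Phi_{j-1}$ equals the average of its two endpoint values minus $\|d_j\|^2/4$. Near-optimality of $\mu_j$ therefore gives
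\[
\Phi_{j-1}(\mu_{j+1})\ge\Phi_{j-1}(\mu_j)+\tfrac12\|d_j\|^2-O(\sigma^2/J).
\]
By~\eqref{eq:small}, $J^{-1/2}|\ell_j(d_j)|\le\frac12\|d_j\|^2+O(\sigma^2/J)$. Subtracting $J^{-1/2}\ell_j(g_{\mu_{j+1}})$ from both sides of the last display yields
\[
\Phi_j(\mu_{j+1})\ge\Phi_{j-1}(\mu_j)-J^{-1/2}\ell_j(g_{\mu_j})-O(\sigma^2/J).
\]
Sum over $j$ and compare $\mu_{J+1}$ with the point mass at $g^\circ$:
\[
-J^{-1/2}\sum_j\ell_j(g_{\mu_j})-O(\sigma^2)\le\Phi_J(\mu_{J+1})\le2\|g^\circ\|^2-J^{-1/2}\sum_j\ell_j(g^\circ)+O(\sigma^2/J).
\]
Since $\|g^\circ\|\lesssim\sigma$, it follows that $\sum_j\ell_j(g^\circ-g_{\mu_j})\lesssim\sqrt J\sigma^2$. By~\eqref{eq:points},
\[
\frac1J\sum_j\cn{\widehat A_j-A}^2\lesssim\frac{\sigma^2}{\sqrt J}.
\]
The claim follows because the squared norm is convex and $y\mapsto1-e^{-\max\{0,y\}}$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ratio}]
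If no stage is executed, then $\eps$ is bounded below by a constant, and the outputs $\widehat F=0$, $z=0$, and $\widehat\eta=1$ suffice. Otherwise~\eqref{eq:invariant} holds initially, because $|z^*|\le\log M_0$.

Suppose it holds at the start of a stage. By a Chernoff bound on the number of observed events and the Dvoretzky--Kiefer--Wolfowitz inequality, $\|\widehat Q-Q\|_\infty\le\sigma/J$ except with probability $1/(J\Lambda)$. By Lemma~\ref{lem:stage}, we then have $\|\Delta\|\lesssim J^{-1/4}\sigma$ except with total probability $2/(J\Lambda)$. Lemma~\ref{lem:readout} shows that the new $z$ has error $O(J^{-1/4}\sigma)$. The constant does not depend on $J$, so this is at most $\sigma/2$ when $J$ is large. There are $O(\Lambda)$ stages, so the overall failure probability is $O(1/J)$. Fix $J$ large enough that this is at most $0.01$.

In the last stage $\sigma<2J^3\eps$. This gives both error bounds of Theorem~\ref{thm:main}, as well as $\|\Delta\|\lesssim\eps$. The second part of Lemma~\ref{lem:readout} then gives Theorem~\ref{thm:ratio}. The sample sizes and the numbers of oracle calls are bounded by geometric series dominated by the last stage. To evaluate the outputs at a point $x$, we pass through the stages in order. Each needs the previous value $z(x)$, polynomially many evaluations of functions returned by the oracle, and one linear program.
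\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the following case of the main theorem of~\cite{CLWE}, rescaled to standard Gaussian covariates. Let $u$ be a uniformly random unit vector in $\mathbb R^d$, and let $\sqrt d\le\omega\le\mathrm{poly}(d)$. A \emph{planted} sample is a pair $(x,v)$ with $x\sim N(0,\mathrm{Id}_d)$ and $v=\omega u^\top x+e\bmod1$, where $e\sim N(0,1/(8\pi))$. In a \emph{null} sample, $v$ is uniform on $[0,1)$ and independent of $x$. A polynomial-time algorithm that distinguishes planted from null samples yields a polynomial-time quantum algorithm approximating $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ within polynomial factors. In the notation of~\cite{CLWE}, this is the case $\beta=1/2$ and $\gamma=\sqrt{2\pi}\,\omega\ge2\sqrt d$.

Let $q$ be the density of $e\bmod1$, extended periodically. Put $k=\lceil\sqrt d\log d\rceil$ and $\omega=k/\log d$, and let the noise density be $q(k\,\cdot)/3$ on $(-1,2)$. Write $\vartheta=u/\log d$ and $y=\log T^*$. Without truncation, $xy$ has mean $\vartheta$ and $\E\|xy\|_2^2=O(d)$. Averaging it proves the first claim.

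Suppose $|\vartheta^\top x|\le1$. Then $y$ has density $q(ky-\omega u^\top x)/3$ throughout $(0,1)$. The retention probability is therefore exactly $1/3$. Given retention, $y$ is distributed as $(v+i)/k$, where $(x,v)$ is planted and $i$ is uniform on $\{0,\dots,k-1\}$. The remaining covariates have probability at most $2e^{-(\log d)^2/2}$. Hence the map $(x,v)\mapsto(x,(v+i)/k)$ turns a planted sample into a truncated observation, up to total variation distance $d^{-\omega(1)}$, where $\omega(1)$ denotes a quantity tending to infinity.

For the second claim, the truncated observations satisfy, uniformly in $\vartheta'$,
\[
\E\cos\big(2\pi k(y-\vartheta'^\top x)\big)=e^{-\pi/4}\,e^{-2\pi^2k^2\|\vartheta-\vartheta'\|_2^2}+o(1).
\]
This is at least $1/3$ when $\|\vartheta'-\vartheta\|_2\le1/(10k)$, and it is $o(1)$ when $\|\vartheta'-\vartheta\|_2\ge\|\vartheta\|_2/2$. Maximize its empirical version over a $1/(10k)$-net of the sphere of radius $1/\log d$. The net has size $e^{O(d\log d)}$, so Hoeffding's inequality shows that $O(d\log d)$ observations suffice.

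For the third claim, take two batches from the distinguishing problem. Rotate the covariates of each batch by its own uniformly random orthogonal matrix, convert the batch as above, run the assumed estimator, and rotate its output back. In the planted case, with probability at least $4/9-o(1)$ both outputs lie within $30^\circ$ of $u$, and hence within $60^\circ$ of each other. In the null case, the rotated data are independent of the rotations. Any nonzero outputs then have independent uniform directions, which lie within $60^\circ$ of each other with probability $e^{-\Omega(d)}$. Repeating this test distinguishes the two cases in polynomial time.
\end{proof}

\end{document}
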